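# Irreversible Distributional Unlearning via Feedback Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning aims to erase an unwanted domain by deleting only some of its samples. Existing guarantees move the edited distribution away from the domain, but the surviving samples can still identify it. We ask how many deletions are needed before *no* learner can tell that the domain was present. We answer this when the log-ratio of the forget and retain densities is linear in $d$ known features, with no parametric model for either density. The optimal deletion fraction is one minus the overlap of the candidate domains. A one-pass rule attains it once the number $n$ of forget samples is nearly linear in $d$. The rule performs rejection sampling without knowing the source or the target density, and its $\Theta(n)$ survivors are jointly close in total variation to an i.i.d. sample from the target. It works by making the filter a reversible Markov chain driven by both datasets, so that the surviving forget samples are distributed as retained samples read backwards in time. We also locate the limits of partial deletion. All savings can vanish when $d\gg n$, and for Sobolev log-ratios in $r$ variables they vanish below smoothness $r/2$.

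## 1 Introduction

Requests to unlearn increasingly concern a whole domain, such as a body of toxic text or a copyrighted corpus. Since the cost of unlearning grows with the number of deleted records, Allouah, Guerraoui and Koyejo (2026) proposed deleting only a well-chosen part of the domain. They require the edited distribution to be far from the forget distribution $p_1$ and close to the retain distribution $p_2$, and they analyze a distance-based rule for univariate Gaussians. They leave open both guarantees beyond Gaussians and a formal link to certified unlearning.

The attraction of editing data is that one edit should protect every model trained afterwards. Their criterion does not yet ensure this. After their rule runs, the surviving forget samples follow $p_1$ restricted to an interval, and this restriction determines $p_1$. Whoever holds the edited data can therefore reconstruct the domain. Full removal has no such defect. This raises the question studied here: *what is the smallest number of deletions after which the data carry no trace of the domain, whatever is done with them next?*

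If both densities were known, rejection sampling would turn part of the forget set into clean data. With unknown densities there is an apparent obstacle. From $n$ samples, the density ratio can be estimated only to accuracy about $n^{-1/2}$, even with one unknown parameter, and an error of that size is visible in $\Theta(n)$ survivors. We avoid this obstacle with a filter that keeps moving in response to its own decisions.

**Contributions.**

- *Framework:* We define irreversible unlearning, which covers every downstream learner and composes with certified sample-level unlearning. We bound its deletion cost from below by an overlap coefficient (Propositions 1 and 2).
- *Algorithm & sample efficiency:* We introduce Feedback Removal. It carries out rejection sampling between two unknown distributions, with total variation error $\delta$ on the entire output, once $n\gtrsim d\log^5(n/\delta)$ (Theorem 3).
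- *Optimal deletion cost:* The rule matches the lower bound, with guarantees that hold at finite sample sizes and in growing dimension (Theorem 4).
- *Thresholds:* We compute the optimal cost for Gaussian and Sobolev families. The dimension requirement is necessary up to logarithms, and the smoothness threshold is exact (Theorems 5 and 6).

### 1.1 Related Work

**Distributional unlearning.** Pandey and Kulkarni (2026) replace the divergences of Allouah et al. by testing trade-offs, derive feasible regions for many families, and analyze random and distance-based removal. Mohanty et al. (2026) study thresholding of the log-density ratio and bound the loss from estimating it. These works control a fitted or population-level distribution of a single observation. We control the joint law of the whole edited dataset.

**Sample-level unlearning.** Certified methods make a model indistinguishable from one trained without specified records (Guo et al., 2020; Sekhari et al., 2021). Our definition adapts their comparison of two worlds to a domain.

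**Rejection sampling.** Block and Polyanskiy (2023) study approximate rejection sampling with a known density ratio. Fithian and Hastie (2014) and Azadi et al. (2019) filter data through a fixed fitted classifier, so the law of the accepted points depends on its error. Our assumption is the classical density ratio model (Qin, 1998).

**Thinning & reversibility.** The closest algorithms are those of Smirnov and Vershynin (2025, 2026). They discard steps of a symmetric random walk by a Metropolis rule, and they thin two samples from the *same* distribution by choosing between them with a fair coin. Our step has this form. Here the two distributions differ, the stationary law has an unknown center, and the goal is the law of the survivors. Walks with prescribed stationary laws also appear in vector balancing (Liu et al., 2022) and rating systems (Bolsinova et al., 2022). Identifying an output process by time reversal is Reich's (1957) proof of Burke's (1956) theorem on queues.

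## 2 Irreversible Unlearning: Definition and Implications

**Problem Statement.** All distributions have densities with respect to a common measure on a standard Borel space $\mathcal X$. We omit that measure from integrals. We observe a forget set $S_1$ of $n$ i.i.d. samples from $p_1$ and an independent retain set $S_2$ of $m\ge n$ i.i.d. samples from $p_2$.

A randomized *deletion rule* sees both sets and may delete from either. Write $\widetilde S$ for the multiset of all survivors and $K$ for the survivors from $S_1$. The *cost* is the expected number of deletions divided by $n$, so full removal has cost 1.

The unknown $p_1$ belongs to a family $\mathcal P$ of candidate domains. This family contains $p_2$, which represents the *clean world* in which the domain never existed.

**Definition 1 (Irreversibility).** A rule is $\delta$-irreversible for $\mathcal P$ if

$$\mathrm{TV}\big(\mathrm{Law}_{p_1=p}(\widetilde S),\ \mathrm{Law}_{p_1=p_2}(\widetilde S)\big)\le\delta\qquad\text{for all }p\in\mathcal P.$$

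Let $\mathrm{cost}^\star_\delta(\mathcal P)$ be the infimum, over such rules, of the worst-case cost on $\mathcal P$.

Full removal is $0$-irreversible. The question is how much of its cost can be saved.

**Deletion–Overlap Trade-off.** The savings are limited by the mass that all candidate domains share.

**Definition 2 (Floor and overlap).** A function $w:\mathcal X\to[0,1]$ is a $\tau$-*floor* if $\int(wp_2-p)_+\le\tau$ for all $p\in\mathcal P$. The *overlap* $\omega_\tau(\mathcal P)$ is the supremum of $\int wp_2$ over $\tau$-floors.

For a fixed family, $\omega_\tau$ decreases as $\tau\downarrow0$ to the Doeblin coefficient $\omega_0=\int\operatorname*{ess\,inf}_{p\in\mathcal P}p$. For $\mathcal P=\{p_1,p_2\}$ this is $1-\mathrm{TV}(p_1,p_2)$.

**Proposition 1 (Overlap bound).** Under every $p_1\in\mathcal P$, every $\delta$-irreversible rule has cost at least

$$1-\omega_{1/n}(\mathcal P)-3\delta(m+n)/n.$$

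**Downstream Performance.** A sample-level unlearning method $\mathcal U$ is $(\varepsilon',\delta')$-certified for a learner $\mathcal A$ if, for every dataset, deletion request and event $V$,

$$\mathbb P(\mathcal U\in V)\le e^{\varepsilon'}\,\mathbb P(\mathcal A(\text{remaining data})\in V)+\delta'.$$

**Proposition 2.** Suppose the rule is $\delta$-irreversible. For every learner $\mathcal A$ and every $p_1\in\mathcal P$, the law of $\mathcal A(\widetilde S)$ is within $\delta$ of its law in the clean world. If the deletions are carried out by a certified method $\mathcal U$, then

$$\mathbb P_{p_1}(\mathcal U\in V)\le e^{\varepsilon'}\big(\mathbb P_{\mathrm{clean}}(\mathcal A(\widetilde S)\in V)+\delta\big)+\delta'.$$

A certificate for the deleted samples thus becomes a certificate for the entire domain, with no assumption on the learner. All proofs are in Appendix A.

## 3 Algorithms and Sample Complexity

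We assume that for a known feature map $T:\mathcal X\to\mathbb R^d$ and an unknown $\theta$,

$$p_1(x)=e^{\langle\theta,T(x)\rangle}p_2(x),\qquad |T(x)|^2\le D,\qquad D\ge1. \tag{1}$$

Equivalently, a logistic probe on $T$ is the Bayes classifier between the two domains. The observations may be documents, images or labeled pairs. For standardized features, $D$ is of order $d$.

| Candidate domains | Regime | Optimal cost |
|---|---|---|
| Log-linear ratio (Thm. 4) | $n\gg D\log^5 n$ | $1-{}$overlap |
| Gaussian shifts of size $\le\Delta$ (Thm. 5) | $d=1$ | $1-2\Phi(-\Delta)$ |
| Gaussian shifts, $\Delta=b/\sqrt{2\log n}$ | $\log^4n\le d\ll n/\log^5n$ | $1-e^{-b}$ |
| Gaussian shifts, $\Delta=b/\sqrt{2\log n}$ | $d\gg n$ | $1$ |
| Sobolev log-ratio, $p_1\ge\rho p_2$ (Thm. 6) | $s>r/2$ | $1-\rho$ |
| Sobolev log-ratio, $p_1\ge\rho p_2$ | $s<r/2$ | $1$ |

*Table 1: Limiting cost of irreversible unlearning when $m=O(n)$. Here $\Phi$ is the standard normal CDF.*

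### 3.1 Feedback Removal

The rule takes a function $w:\mathcal X\to[0,1]$ and a slack $\eta\in(0,1/4]$. Put $\bar w=e^{-\eta}w$. The rule maintains a state $\phi\in\mathbb R^d$, which it updates as follows.

**Step of size $\gamma$.** Toss a fair coin.

- On heads, read the next forget sample $x$. Accept it with probability
$$a_+(\phi,x)=\min\big\{1,\ \bar w(x)\,e^{-\langle\phi,T(x)\rangle-\gamma|T(x)|^2/2}\big\}.$$
If it is accepted, set $\phi\leftarrow\phi+\gamma T(x)$.
- On tails, read the next retained sample $y$. Accept it with probability
$$a_-(\phi,y)=\min\big\{\bar w(y),\ e^{\langle\phi,T(y)\rangle-\gamma|T(y)|^2/2}\big\}.$$
If it is accepted, set $\phi\leftarrow\phi-\gamma T(y)$.

**Algorithm (Feedback Removal).**

1. Reserve $\lfloor\eta n\rfloor$ samples from each set for items 2 and 3. All reserved samples are deleted.
2. *Pilot.* Read $N_0$ samples, choosing the set by a fair coin each time. Fit a norm-constrained logistic regression $\hat\theta$ that predicts the coin.
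3. *Burn-in.* Put $\gamma_t=\gamma e^{t/N_1-1}$ and draw $\phi\sim\mathcal N(\hat\theta,\gamma_0I)$. For $t=1,\dots,N_1$, add $\mathcal N(0,(\gamma_t-\gamma_{t-1})I)$ noise to $\phi$, and then with probability $1/2$ take a step of size $\gamma_t$.
4. *Selection.* Take $N=2\lfloor(1-2\eta)n\rfloor$ steps of size $\gamma$ on the unreserved samples, stopping if a set runs out. Keep the forget samples accepted in this phase and all unreserved retained samples.

Apart from the pilot and the evaluations of $T$ and $w$, the running time is $O(nd)$.

We need the features to be nondegenerate where the distributions overlap. For some $A\ge1$ and every unit vector $v$, assume

$$|\theta|\le A,\qquad \int\langle v,T\rangle^2p_2\le A,\qquad \int_{|\langle v,T\rangle|\ge1/A}\min(p_1,wp_2)\ge\frac1A. \tag{2}$$

**Theorem 3 (Feedback Removal).** Assume (1) and (2), and put

$$\omega=\int\min(p_1,wp_2),\qquad \tau=\int(wp_2-p_1)_+.$$

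There is a constant $C(A)$ such that the following holds. Let $\delta\in(0,1/3]$ and

$$m\ge n\ge C(A)\,D\,\eta^{-3}\log^5(n/\delta).$$

Then Feedback Removal, with parameters depending only on $A,D,n,\eta,\delta$, has three properties.

1. *(Cost.)* Its cost is at most $1-\omega+7\eta$.
2. *(Removal.)* The law of $\widetilde S$ is within $\delta+2n\tau$, in total variation, of its law in the clean world. This holds even if each survivor is marked with the set it came from.
3. *(Preservation.)* Let $K^\star$ be an i.i.d. sample from the density proportional to $wp_2$, with independent size $\mathrm{Bin}(N,\frac12\int\bar wp_2)$. There is a coupling in which $K\subseteq K^\star$ with probability at least $1-\delta$, and $K=K^\star$ with probability at least $1-\delta-n\tau$.

Two choices of $w$ illustrate the theorem.

If $p_1\ge\rho p_2$, take $w\equiv\rho$, so that $\tau=0$. The rule keeps nearly $\rho n$ forget samples, and they are jointly $\delta$-close to i.i.d. draws from $p_2$. This is what rejection sampling with known densities would deliver. The error $\delta$ can be far smaller than the estimation error for $\theta$.

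If no floor is known, take $w\equiv1$. The cost is at most $\mathrm{TV}(p_1,p_2)+7\eta$, and the survivors are distributed as a subset of a clean sample. This weaker guarantee is also obtained at optimal cost. Indeed, if $K$ lies inside $n$ clean samples with probability $1-\delta$, counting separately on $\{p_1>p_2\}$ and its complement gives $\mathbb E|K|\le n(1-\mathrm{TV}(p_1,p_2)+\delta)$.

**Why the rule works.** When $\bar w=1$, the step is the Metropolis rule for $\mathcal N(0,\gamma I)$. However, the moves $+\gamma T(x)$ and $-\gamma T(x)$ are proposed with frequencies whose ratio is $e^{\langle\theta,T(x)\rangle}$. This imbalance makes the chain exactly reversible for $\mathcal N(\theta,\gamma I)$, although the rule never uses $\theta$. Reversing time exchanges accepted forget samples with accepted retained samples, and the latter are clean.

The remaining difficulty is to reach stationarity. The stationary law has width $\sqrt\gamma\lesssim d^{-1/2}$ in each direction, so starting directly from an estimate with error $\sqrt{d/n}$ would require $n\gg d^2$. The steps alone need not mix either, since they may stay on a lattice. The burn-in combines them with slowly injected noise, and Lemma 10 shows that together they remove the initial error.

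### 3.2 Optimal Deletion Cost

**Theorem 4 (Optimal cost).** Suppose every member of $\mathcal P$ satisfies (1) with $|\theta|\le A$. Suppose also that for all unit $v$ and all $t>0$,

$$\int\langle v,T\rangle^2p_2\le A,\qquad p_2\big(|\langle v,T\rangle|\le t\big)\le At.$$

If $\eta\in(0,1)$, $\delta\in(0,1/3]$ and $m\ge n\ge C(A,\eta)D\log^5(n/\delta)$, then

$$1-\omega_{1/n}(\mathcal P)-3\delta\,\frac{m+n}{n}\ \le\ \mathrm{cost}^\star_\delta(\mathcal P)\ \le\ 1-\omega_{\delta/(4n)}(\mathcal P)+\eta.$$

In particular, for a fixed family and $m=O(n)$, the optimal cost tends to $1-\omega_0(\mathcal P)$ whenever $\delta\to0$ and $\log(1/\delta)=o(n^{1/5})$.

**Remark (Learning the floor).** The rule uses knowledge of $p_2$ only through $w$, which can be learned from retained data. Let $\mathcal P=\{e^{\langle\vartheta,T\rangle}p_2/Z(\vartheta):\vartheta\in\Theta\}$, where $\Theta\ni0$ is compact and $|\vartheta|,|\langle\vartheta,T\rangle|\le A$. Estimate $Z$ by an empirical average $\hat Z$ over $\lfloor\eta n\rfloor$ additional retained samples, which are then deleted. By the deviation bound (6) below, $\sup_\Theta|\log(\hat Z/Z)|\le\eta$ with probability $1-\delta$ at the sample size of Theorem 3. On that event, $e^{-\eta}\min_\Theta e^{\langle\vartheta,T\rangle}/\hat Z(\vartheta)$ is a $0$-floor of mass at least $e^{-2\eta}\omega_0$. Its law does not depend on $p_1$, so the theorem applies conditionally on it.

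## 4 Case Studies

Throughout this section, $n\to\infty$ and $n\le m=O(n)$.

### 4.1 Gaussians: The Dimension Threshold

**Theorem 5.** Let $p_2=\mathcal N(0,I_d)$ and $\mathcal P=\{\mathcal N(\mu,I_d):|\mu|\le\Delta\}$. Let $\delta\to0$ with $\log(1/\delta)=o(\log n)$.

1. If $d$ and $\Delta$ are fixed, then $\mathrm{cost}^\star_\delta\to1-\mathbb E\,e^{-\Delta|X|-\Delta^2/2}$, where $X\sim p_2$.
2. If $\Delta=b/\sqrt{2\log n}$ for fixed $b>0$, and $\log^4n\le d=o(n/\log^5n)$, then $\mathrm{cost}^\star_\delta\to1-e^{-b}$.
3. If $d/n\to\infty$ and $n\Delta^2\to\infty$, then $\mathrm{cost}^\star_\delta\to1$.

The low-divergence example of Allouah et al. has $d=1$ and $\Delta=0.5$. There, deleting about 38% of the forget set is necessary and sufficient to erase every trace of the shift.

Part 3 shows that low divergence alone does not make partial deletion possible. It applies even when $\mathrm{KL}(p_1\|p_2)\to0$.

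### 4.2 Smooth Ratios: The Smoothness Threshold

Let $\mathcal X$ be the $r$-dimensional unit torus and $H^s$ its Sobolev space. Fix $s>0$, $A\ge1$ and $\rho\in(0,1)$. For a density $p_2\ge1/A$, define

$$\mathcal P_s(p_2)=\{p:\ \|\log(p/p_2)\|_{H^s}\le A,\ \ p\ge\rho p_2\}.$$

**Theorem 6.**

1. If $s>r/2$, there are $c>0$ and a rule, depending on neither $p_1$ nor $p_2$, that is $O(n^{-c})$-irreversible for $\mathcal P_s(p_2)$ and has cost at most $1-\rho+O(n^{-c})$. Its survivors $K$ are $O(n^{-c})$-close to an i.i.d. sample from $p_2$. For uniform $p_2$ and large enough $A$, every $o(1)$-irreversible rule has cost at least $1-\rho-o(1)$.
2. If $s<r/2$, $p_2$ is uniform and $\delta\to0$, then $\mathrm{cost}^\star_\delta(\mathcal P_s(p_2))\to1$.

The overlap is at least $\rho$ in both cases. Part 2 therefore shows that some structural assumption on the ratio, such as (1), is necessary.

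## 5 Conclusion and Future Work

Partial deletion can hide a domain from every downstream learner. Under a density ratio model, its optimal cost is set by the overlap of the candidate domains, and a reversible filter attains that cost with nearly linear sample size. Domains with no overlap require full removal.

**Distributional assumptions.** The upper bounds need a well-specified ratio. The logarithmic factors and the dependence on $\eta$ are not optimized. The cases $d\asymp n$ and $s=r/2$ remain open.

**Role of the retain set.** The rule deletes up to $\eta n$ retained samples, which are counted in its cost. Also, $K$ depends on $S_2$, so their union need not be i.i.d. Making it so from $S_2$ alone is a form of sample amplification (Axelrod et al., 2020). If the filter is driven by a separate reference sample from $p_2$ and $w$ is a constant $0$-floor, then $K$ is independent of $S_2$. The whole edited dataset is then $\delta$-close to i.i.d. clean data.

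**Applications.** The results are theoretical. Whether language model embeddings satisfy (1) closely enough is an empirical question.

## A Proofs

In Sections A.1–A.5, $C$ denotes absolute constants and $c_A,C_A$ denote positive constants depending only on $A$. Their values may change between lines.

### A.1 Overlap Bound and Downstream Performance

We first justify $\omega_\tau\downarrow\omega_0$. The essential infimum of $\mathcal P$ is the infimum of a countable subfamily $p^1,p^2,\dots$. Every $\tau$-floor satisfies $\int wp_2\le\int\min_{j\le J}p^j+J\tau$. Let $\tau\to0$ and then $J\to\infty$.

**Proof of Proposition 1.** Put $\bar n=m+n$. In the clean world, the measure $q(V)=\mathbb E|\widetilde S\cap V|$ has a density $q\le\bar np_2$. Define

$$w=\frac1n\Big(\frac q{p_2}-m-2\bar n\delta\Big)_+\in[0,1].$$

We show that $w$ is a $1/n$-floor. Fix $p\in\mathcal P$, and let $V=\{wp_2>p\}$ and $a=p_2(V)$. We may assume $a>0$.

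In the clean world, the number $Y$ of original samples in $V$ is $\mathrm{Bin}(\bar n,a)$. Since $(x-t)_+\le x^2/(4t)$, we have $\mathbb E(Y-2\bar na)_+\le\mathrm{Var}(Y)/(4\bar na)\le1/4$. Irreversibility gives

$$q(V)\le\mathbb E_{\mathrm{clean}}\min\{|\widetilde S\cap V|,2\bar na\}+\tfrac14\le ma+np(V)+2\bar na\delta+\tfrac14.$$

On $V$ we have $w>0$, so $n\int_Vwp_2=q(V)-ma-2\bar na\delta$. Hence $\int_V(wp_2-p)\le1/(4n)$, as required.

It follows that $\mathbb E_{\mathrm{clean}}|\widetilde S|\le m+n\omega_{1/n}+2\bar n\delta$. Under any $p_1\in\mathcal P$, this expectation changes by at most $\bar n\delta$. ∎

**Proof of Proposition 2.** The first claim is the data-processing inequality. For the second, condition on the dataset and the deletion request, apply the certificate, and average. Then use the first claim. ∎

### A.2 Time Reversal

Let $\pi_\theta$ be the density of $\mathcal N(\theta,\gamma I)$.

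**Lemma 7 (Detailed balance).** Under (1), with $\phi'=\phi+\gamma T(x)$,

$$\pi_\theta(\phi)p_1(x)a_+(\phi,x)=\min\{\pi_\theta(\phi)p_1(x),\ \pi_\theta(\phi')\bar w(x)p_2(x)\}=\pi_\theta(\phi')p_2(x)a_-(\phi',x). \tag{3}$$

**Proof.** Put $u=\langle\phi,T(x)\rangle+\gamma|T(x)|^2/2$. Then $a_+(\phi,x)=\min\{1,\bar w(x)e^{-u}\}$ and $a_-(\phi',x)=\min\{\bar w(x),e^u\}$. Expanding the Gaussian density gives $\pi_\theta(\phi')p_2(x)=\pi_\theta(\phi)p_1(x)e^{-u}$. Both equalities follow. ∎

Mark a step by $(+,x)$ or $(-,x)$ if it accepts a forget or retained sample $x$, and leave rejections unmarked. By (3), if the initial state has law $\pi_\theta$, the law of one step is unchanged when its two states are exchanged and the sign of its mark is flipped. Thus the chain is reversible for $\pi_\theta$. By the Markov property, the same symmetry holds for whole stationary paths.

**Lemma 8 (Selection phase).** Assume (1), $\gamma D\le\eta^2$ and $\eta n\ge1$. Suppose that selection starts from a state that is independent of the unreserved samples and has law within $\kappa$ of $\pi_\theta$ in total variation. Suppose the same holds in the clean world, with $\theta=0$. Put $\beta=e^{-\eta^2/(8\gamma D)}$. In the notation of Theorem 3:

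1. The cost is at most $1-\omega+6\eta+2\kappa+4e^{-\eta^2n}$.
2. The laws of the marked edited dataset in the two worlds differ by at most $2\kappa+2n\tau+4n\beta$.
3. There is a coupling in which $K\subseteq K^\star$ fails with probability at most $\kappa$, and $K=K^\star$ fails with probability at most $\kappa+n\tau+n\beta+2e^{-\eta^2n}$.

**Proof.** Extend both sets to infinite i.i.d. streams. By Hoeffding's inequality, the actual run exhausts a set with probability at most $2e^{-\eta^2n}$. We analyze a stationary run on the infinite streams, and then account for exhaustion and for the initial error $\kappa$.

*Cost.* By (3), the expected number of accepted forget samples is at least

$$\frac N2\int\min(p_1,\bar wp_2)\,\big(1-\mathrm{TV}(\pi_0,\pi_{\gamma T})\big)\ \ge\ \frac N2e^{-\eta}\omega\,(1-\sqrt{\gamma D})\ \ge\ n(\omega-5\eta).$$

At most $\eta n$ retained samples are deleted. Since $N\le2n$, part 1 follows.

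*Clipping.* Define

$$\zeta_\theta=\iint\big(\pi_\theta(\phi+\gamma T(x))\bar w(x)p_2(x)-\pi_\theta(\phi)p_1(x)\big)_+\,d\phi\,dx.$$

For $\phi'\sim\pi_\theta$, the variable $\log[\pi_\theta(\phi')/\pi_\theta(\phi'-\gamma T)]$ is Gaussian with variance $\gamma|T|^2$ and mean $\gamma|T|^2/2\le\eta/2$. It exceeds $\eta$ with probability at most $\beta$. Therefore $\int(e^{-\eta}\pi_\theta(\phi+\gamma T)-\pi_\theta(\phi))_+\,d\phi\le\beta$. Using $p_1\ge wp_2-(wp_2-p_1)_+$, and $w\le1$ in the clean world, we get

$$\zeta_\theta\le\tau+\beta,\qquad \zeta_0\le\beta. \tag{4}$$

*Preservation.* Implement each retained acceptance as the event $U\le a_-(\phi,y)$, with $U$ uniform on $[0,1]$. Let $K'$ be the accepted retained samples, and let $K^\star$ be those with $U\le\bar w(y)$. Then $K'\subseteq K^\star$.

Membership in $K^\star$ does not involve the state, so $K^\star$ has the law stated in Theorem 3. By (3), each step adds a point to $K^\star\setminus K'$ with probability $\zeta_\theta/2$. By time reversal, the multiset of accepted forget samples has the same law as $K'$. Exhaustion can only shrink this multiset. Together with (4), this proves part 3.

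*Removal.* Center the state as $z=\phi-\theta$, so that it has law $\pi_0$ in both worlds. The *record* of a step consists of the coin, the decision and the sample read, except that a rejected forget sample is not recorded. The record and $z$ determine the next centered state. By (3), the two kinds of acceptance have densities

$$q^+_\theta(z,x)=\tfrac12\min\Big\{\bar wp_2\frac{\pi_0(z+\gamma T)}{\pi_0(z)},\ p_1\Big\},\qquad q^-_\theta(z,x)=\tfrac12\min\Big\{\bar wp_2,\ p_1\frac{\pi_0(z-\gamma T)}{\pi_0(z)}\Big\}.$$

The first entry of each minimum does not depend on $\theta$. After integration over $x$ and $z\sim\pi_0$, each density falls short of half its first entry by exactly $\zeta_\theta/2$.

A retained rejection has density $p_2/2-q_\theta^-$, and a forget rejection has probability $1/2-\int q^+_\theta$. Given $z$, the laws of the record in the two worlds therefore differ in total variation by at most

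$$\int|q^+_\theta-q^+_0|+\int|q^-_\theta-q^-_0|.$$

The $\pi_0$-average of this quantity is at most $\zeta_\theta+\zeta_0$.

Start both chains at the same $z$ and couple their records maximally until they disagree. By stationarity, they disagree within $N$ steps with probability at most $N(\zeta_\theta+\zeta_0)$. The edited dataset is a function of the records and the unread retained samples, and the latter are i.i.d. from $p_2$ in both worlds. Now apply (4) and add $\kappa$ for each world. ∎

### A.3 The Pilot

**Lemma 9.** Assume (1). Let $\Theta\ni\theta$ be a compact subset of the centered ball of radius $R$. Let $\hat\theta$ minimize the empirical logistic loss over $\Theta$ on $N_0$ pilot samples. For $L\ge1$, with probability at least $1-e^{-L}$,

$$\int\min(p_1,p_2)\,\min\{\langle\hat\theta-\theta,T\rangle^2,1\}\le CR\sqrt{DL/N_0}. \tag{5}$$

**Proof.** We use the standard Rademacher bound for linear classes (Bartlett and Mendelson, 2002). For a loss that is 1-Lipschitz in $\langle\vartheta,T\rangle$ and constant at $\vartheta=0$, with probability at least $1-e^{-L}$,

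$$\sup_{|\vartheta|\le R}\big|\text{empirical risk}(\vartheta)-\text{risk}(\vartheta)\big|\le CR\sqrt{DL/N_0}. \tag{6}$$

The excess risk of $\hat\theta$ is at most twice this bound.

Put $\psi(t)=\log(1+e^t)$, $t=\langle\theta,T\rangle$ and $u=\langle\hat\theta-\theta,T\rangle$. The excess risk equals

$$\int\frac{p_1+p_2}2\,\big[\psi(t+u)-\psi(t)-u\psi'(t)\big].$$

We have $\psi''(t)=p_1p_2/(p_1+p_2)^2$ and $\psi''(t+v)\ge e^{-|v|}\psi''(t)$. The integrand is thus at least $\frac14\min(p_1,p_2)(|u|-1+e^{-|u|})$, which is at least $\frac1{12}\min(p_1,p_2)\min\{u^2,1\}$. ∎

### A.4 An Entropy Inequality

Let $\pi$ denote the standard Gaussian measure on $\mathbb R^d$ and its density. For a probability density $f$ relative to $\pi$, put

$$\mathrm{Ent}(f)=\int f\log f\,d\pi,\qquad I(f)=\int\frac{|\nabla f|^2}{f}\,d\pi,$$

$$J_h(f)=\int\big(\sqrt{f(z+h)}-\sqrt{f(z)}\big)^2\min\{\pi(z),\pi(z+h)\}\,dz.$$

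Note that $J_h=J_{-h}$. Let $U_sf(y)=\mathbb Ef(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi)$, with $\xi\sim\pi$, be the Ornstein–Uhlenbeck semigroup. For $f$ bounded above and away from zero, we use three classical facts (Bakry et al., 2014, Chapter 5):

$$\mathrm{Ent}(f)-\mathrm{Ent}(U_sf)=\int_0^sI(U_tf)\,dt,\qquad t\mapsto I(U_tf)\text{ is nonincreasing},\qquad \mathrm{Ent}(f)\le\tfrac12I(f). \tag{7}$$

The last is Gross's logarithmic Sobolev inequality. The next lemma replaces its constant $1/2$ by a small $\epsilon$, at the price of a term measuring the effect of the filter's steps.

Let $\nu=\min(p_1,\bar wp_2)$ and $\Sigma=\int TT^\top d\nu$. By (1) and (2), for every unit $v$,

$$\|\Sigma\|\le A,\qquad \operatorname{tr}\Sigma\le D,\qquad \nu\big(|\langle v,T\rangle|\ge1/A\big)\ge\frac1{2A}. \tag{8}$$

**Lemma 10.** Let $f$ be a smooth density with bounded gradient and $1/2\le f\le e^M$. If $\epsilon\in(0,1]$ and $\gamma(D+M)\le c_A\epsilon^2$, then

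$$\mathrm{Ent}(f)\le\epsilon I(f)+\frac{C_A}\gamma\int J_{\sqrt\gamma\,T(x)}(f)\,\nu(dx).$$

**Proof.** Choose $s$ so that $\sigma^2:=1-e^{-2s}=\epsilon/2$. Then $s\le\sigma^2$, and (7) gives

$$\mathrm{Ent}(f)\le\tfrac\epsilon2I(f)+\tfrac12I(U_sf). \tag{9}$$

Fix $y$. Put $Z=e^{-s}y+\sigma\xi$, $F=\mathbb Ef(Z)$ and $G=\mathbb E\nabla f(Z)$, where expectations are over $\xi$. Then $I(U_sf)\le\int|G|^2/F\,d\pi(y)$. We bound $G$ one direction at a time.

*One direction.* Let $h=\pm\sqrt\gamma\,T(x)$, with the sign chosen so that $\langle h,y\rangle\le0$. Put

$$u=\langle h,\xi\rangle/\sigma,\qquad b=|h|^2/\sigma^2,\qquad \chi=\mathbf 1\{|u|\le1\}.$$

The hypothesis gives $b\le1/2$. Write $f(Z+h)-f(Z)=\int_0^1\partial_hf(Z+th)\,dt$, where $\partial_h=\langle h,\nabla\rangle$. Shifting $\xi$ by $th/\sigma$ yields

$$\mathbb E\big[\chi\,(f(Z+h)-f(Z))\big]=\mathbb E[\Lambda\,\partial_hf(Z)],\qquad \Lambda=\int_0^1\mathbf 1\{|u-tb|\le1\}\,e^{tu-t^2b/2}\,dt.$$

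We have $|\Lambda-1|\le C(|u|+b)$. For $|u|\le1/2$ this holds because the indicator equals one. For $|u|>1/2$ it holds because $0\le\Lambda\le e^{3/2}$. Hence

$$|\langle h,G\rangle|\le\mathbb E\big[\chi\,|f(Z+h)-f(Z)|\big]+C\,\mathbb E\big[(|u|+b)\,|\partial_hf(Z)|\big]. \tag{10}$$

The same shift with $t=1$ shows that $\mathbb E[\chi f(Z+h)]\le e^{3/2}F$. When $\chi=1$, we have $\langle h,Z\rangle\le\sigma^2u\le1$, so $\pi(Z+h)/\pi(Z)\ge e^{-2}$. By Cauchy–Schwarz, the square of the first term in (10) is at most $CFj_h(y)$, where

$$j_h(y)=\mathbb E\Big[\big(\sqrt{f(Z+h)}-\sqrt{f(Z)}\big)^2\min\Big\{1,\frac{\pi(Z+h)}{\pi(Z)}\Big\}\Big].$$

Apply Cauchy–Schwarz to the second term too. For either sign of $h$, we obtain

$$\frac{\langle h,G\rangle^2}F\le C\big(j_h(y)+j_{-h}(y)\big)+C\,r(x)\,\mathbb E\frac{(\partial_hf(Z))^2}{f(Z)},\qquad r(x)=\mathbb E\Big[\frac{f(Z)}F(u^2+b)\Big]. \tag{11}$$

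*Most directions have small $r$.* The probability density $f(Z)/F$ is at most $2e^M$. Jensen's inequality and (8) give

$$\mathbb E\Big[\frac{f(Z)}F\,\frac{\xi^\top\Sigma\xi}{4A}\Big]\le\log\Big(2e^M\,\mathbb Ee^{\xi^\top\Sigma\xi/(4A)}\Big)\le M+1+\frac D{2A}.$$

Since $\int u^2d\nu=\gamma\,\xi^\top\Sigma\xi/\sigma^2$ and $b\le\gamma D/\sigma^2$, it follows that

$$\int r\,d\nu\le\bar r:=C_A\gamma(D+M)/\epsilon.$$

By Markov's inequality and (8), the set

$$\big\{x:\ |\langle G,T(x)\rangle|\ge|G|/A,\ \ r(x)\le4A\bar r\big\}$$

has $\nu$-measure at least $1/(4A)$.

*Conclusion.* Integrate (11) over this set and use $\|\Sigma\|\le A$:

$$\frac{\gamma|G|^2}{4A^3F}\le C\int(j_h+j_{-h})\,d\nu+CA^2\bar r\gamma\,\mathbb E\frac{|\nabla f(Z)|^2}{f(Z)}.$$

Now integrate over $y\sim\pi$. Then $Z\sim\pi$ and $\int j_h\,d\pi=J_h(f)$, so

$$I(U_sf)\le\frac{C_A}\gamma\int J_{\sqrt\gamma T}(f)\,d\nu+C_A\bar r\,I(f).$$

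For small enough $c_A$, we have $C_A\bar r\le\epsilon$. Substituting into (9) finishes the proof. ∎

### A.5 Feedback Removal

**Proof of Theorem 3.** Put $L=\log(n/\delta)\ge1$ and choose

$$\epsilon=\frac1{16L},\qquad \gamma=\frac{c_1\eta^2}{DL^3},\qquad N_0=\lceil C_1DL^5\rceil,\qquad N_1=\lceil C_1L/\gamma\rceil.$$

Here $c_1$ is small and $C_1$ is large, depending only on $A$. For large $C(A)$, we have $N_0+N_1\le\lfloor\eta n\rfloor$, so the reserved samples suffice. We show that the burn-in ends within $3e^{-L}$ of $\mathcal N(\theta,\gamma I)$.

*Initial law.* Fit the pilot over the ball of radius $A$. By (2) and (5), with probability at least $1-e^{-L}$,

$$|\hat\theta-\theta|^2\le\frac{C_A}{\sqrt{C_1}\,L^2}.$$

Condition on such a pilot. Standardize the state at time $t$ as $(\phi-\theta)/\sqrt{\gamma_t}$. Its initial law is $\mathcal N(a,I)$, where $a=(\hat\theta-\theta)/\sqrt{\gamma_0}$.

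Under this law, the log-density relative to $\pi$ is $\mathcal N(|a|^2/2,|a|^2)$. It exceeds $|a|^2+L$ with probability at most $e^{-L}$. Let $\mu$ be the initial law conditioned on the complementary event, and put

$$f_0=\tfrac12\Big(1+\frac{d\mu}{d\pi}\Big),\qquad M=|a|^2+L+1.$$

Then $1/2\le f_0\le e^M$. Our choices give

$$\gamma(D+M)\le e|\hat\theta-\theta|^2+3c_1/L^2\le c_A\epsilon^2,$$

so the condition of Lemma 10 holds at every step size $\gamma_t$. Also $M\le1/\gamma\le e^L$.

*One round.* In standardized coordinates, the noise injection applies $U_s$ with $s=1/(2N_1)$. The lazy step applies $P=(\mathrm{Id}+Q)/2$, where $Q$ is reversible for $\pi$ by Lemma 7. Thus the density evolves by $g=U_sf_{t-1}$ and $f_t=Pg$. Both operators preserve the bounds $1/2\le f\le e^M$, and $g$ is smooth with bounded gradient. By (7),

$$\mathrm{Ent}(f_{t-1})-\mathrm{Ent}(g)\ge sI(g).$$

For the lazy step we use a standard argument (cf. Miclo, 1997). The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

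$$\begin{aligned}
\mathrm{Ent}(g)-\mathrm{Ent}(Pg)&\ge\iint\big(\sqrt{g(z')}-\sqrt{Pg(z)}\big)^2P(z,dz')\,\pi(dz)\\
&\ge\frac14\iint\big(\sqrt{g(z')}-\sqrt{g(z)}\big)^2Q(z,dz')\,\pi(dz)\\
&\ge\frac14\int J_{\sqrt{\gamma_t}T}(g)\,d\nu.
\end{aligned}$$

The second line uses $P=(\mathrm{Id}+Q)/2$ and $(x-c)^2+(y-c)^2\ge(x-y)^2/2$. The third uses (3): forward and backward moves each have flow at least $\frac12\nu(x)\min\{\pi(z),\pi(z+\sqrt{\gamma_t}T(x))\}$.

For large $C_1$, we have $sC_A/(\epsilon\gamma_t)\le1/4$ and $s\le\epsilon$. Adding the two entropy decreases and applying Lemma 10 gives

$$\mathrm{Ent}(f_{t-1})-\mathrm{Ent}(f_t)\ge\frac s\epsilon\,\mathrm{Ent}(g)\ge\frac s\epsilon\,\mathrm{Ent}(f_t).$$

*All rounds.* It follows that

$$\mathrm{Ent}(f_{N_1})\le M(1+s/\epsilon)^{-N_1}\le Me^{-1/(4\epsilon)}\le e^{-3L}.$$

The measure $f_{N_1}\pi$ is the average of $\pi$ and the law reached from $\mu$. By Pinsker's inequality, that law is within $\sqrt2\,e^{-3L/2}\le e^{-L}$ of $\pi$. Adding the errors from the pilot and the conditioning gives $\kappa\le3e^{-L}=3\delta/n$.

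Condition (2) also holds in the clean world, because $wp_2\ge\min(p_1,wp_2)$. So Lemma 8 applies. Finally, $\beta=e^{-L^3/(8c_1)}\le e^{-2L}$ and $e^{-\eta^2n}\le e^{-L}$. In each part of Lemma 8, the terms involving $\kappa$, $\beta$ and $e^{-\eta^2n}$ sum to at most $10\delta/n\le\min\{\delta,\eta\}$. This proves all three claims. ∎

**Proof of Theorem 4.** The lower bound is Proposition 1. Put $\omega^\star=\omega_{\delta/(4n)}(\mathcal P)$. If $\omega^\star\le\eta$, full removal gives the upper bound.

Otherwise, choose a $\delta/(4n)$-floor $w$ with $\int wp_2\ge\omega^\star-\eta/4$. Every $p\in\mathcal P$ then satisfies $\int\min(p,wp_2)\ge\omega^\star-\eta/2\ge\eta/2$. Since $p_2(|\langle v,T\rangle|\le\eta/(4A))\le\eta/4$, condition (2) holds with $4A/\eta$ in place of $A$. Apply Theorem 3 with $\eta/14$ and $\delta/2$. ∎

### A.6 Gaussians

**Upper bounds in Theorem 5.** In part 1, the lower envelope of $\mathcal P$ is $wp_2$ with $w(x)=e^{-\Delta|x|-\Delta^2/2}$, and $\tau=0$. In part 2, take $w\equiv e^{-b'}$ for a fixed $b'>b$. Then

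$$\tau\le p_2(p_1<wp_2)\le\Phi(-b'/\Delta+\Delta/2)=n^{-(b'/b)^2+o(1)}=o(\delta/n).$$

Condition all distributions on a centered ball of squared radius $O(d+\log n)$, chosen so that its complement has mass at most $n^{-3}$ under each of them. This changes the law of the data by $O(n^{-2})$ and changes $\tau$ by $O(n^{-3})$.

On the ball, (1) holds with $T(x)=(1,x)$, $D=O(d+\log n)$ and bounded $|\theta|$. Uniformly over unit $v$, the variable $\langle v,T\rangle$ has bounded second moment under $p_2$, and $p_2(|\langle v,T\rangle|\le t)\le Ct$. Since $\omega$ is bounded below, (2) holds with a fixed $A$. Apply Theorem 3 with $\delta/2$ and fixed $\eta$. Then let $\eta\downarrow0$ and $b'\downarrow b$.

**Lower bounds in parts 1 and 2.** Part 1 follows from Proposition 1 and $\omega_{1/n}\to\omega_0$.

For part 2, fix $\alpha\in(0,1)$ and put $t=\alpha\sqrt{2\log n}$ and $a=\Phi(-t)=n^{-\alpha^2+o(1)}$. For a unit vector $u$, let $V_u=\{x:\langle u,x\rangle<-t\}$. Comparing a $1/n$-floor $w$ with $\mathcal N(\Delta u,I)$ gives

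$$\int_{V_u}wp_2\le\Phi(-t-\Delta)+1/n=(e^{-\alpha b}+o(1))\,a. \tag{12}$$

Let $u$ be uniform on the sphere, and put $r_\pm=\sqrt d\pm2\sqrt{\log n}$. For an independent $X\sim p_2$, the variable $|X|u_1$ is standard normal, and $\mathbb P(|X|>r_+)\le n^{-2}$. So for $|x|\ge r_-$,

$$\mathbb P_u(x\in V_u)\ge\mathbb P(u_1>t/r_-)\ge\Phi(-tr_+/r_-)-n^{-2}=(1-o(1))\,a.$$

The last equality holds because $t^2(r_+/r_--1)\to0$ when $d\ge\log^4n$. Also $p_2(|x|<r_-)\to0$. Averaging (12) over $u$ gives $\int wp_2\le e^{-\alpha b}+o(1)$. Let $\alpha\uparrow1$ and apply Proposition 1.

**Part 3.** We use the following observation, here and in Section A.7. Draw a candidate domain from a prior that gives $\mathcal P$ probability $1-o(1)$. In the *real experiment*, the forget set comes from this domain. In the *clean experiment*, it comes from $p_2$, independently of the draw. For an $o(1)$-irreversible rule, the joint laws of the domain and $\widetilde S$ in the two experiments are $o(1)$-close. Hence any statistic of this pair that tends to zero in probability in the clean experiment does so in the real one.

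We may assume $\Delta\le1$. Take $\mu\sim\mathcal N(0,vI)$ with $v=\Delta^2/(2d)$, so that $|\mu|\le\Delta$ with probability $1-o(1)$. Let $s_1$ and $\tilde s$ be the sums of the points in $S_1$ and $\widetilde S$. Put

$$Z=\frac{\langle\mu,\tilde s\rangle}{n\Delta^2}.$$

In both experiments, the $(m+n)\times d$ data matrix is a standard Gaussian matrix plus a matrix of norm $O_P(\sqrt n)$. Since $d/n\to\infty$, its Gram matrix is $dI+o_P(d)$ in operator norm. Therefore, whatever the rule deletes,

$$|\tilde s|^2=O_P(dn),\qquad \langle s_1,\tilde s\rangle=d|K|+o_P(dn).$$

Condition on the data and on the rule's randomness. In the clean experiment, $\mu$ keeps its prior. In the real experiment, it is Gaussian with mean $vs_1/(1+nv)$ and covariance at most $vI$, and $nv\to0$. In both cases, $Z$ has conditional variance $O_P(1/(n\Delta^2))=o_P(1)$.

Thus $Z=o_P(1)$ in the clean experiment, and $Z=|K|/(2n)+o_P(1)$ in the real one. The observation gives $|K|/n\to0$ in probability in the real experiment. So the worst-case cost is at least $1-o(1)$, and full removal attains cost 1. ∎

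### A.7 Smooth Ratios

Here constants may depend on $r,s,A,\rho$.

**Proof of Theorem 6, part 1.** Fix $s'\in(r/2,s)$. Let $e_j$ be the real Fourier basis, and let $\lambda_j=(1+|j|^2)^{1/2}$ be the Sobolev weights. Use the features $T_j=\lambda_j^{-s'}e_j$ for $\lambda_j\le\Lambda$. Since $s'>r/2$, we have $|T|^2\le D$ for a constant $D$ independent of $\Lambda$. The Euclidean norm of a coefficient vector is the $H^{s'}$ norm of the function it represents.

By Cauchy–Schwarz, truncating $\log(p_1/p_2)$ at frequency $\Lambda$ changes it uniformly by $O(\Lambda^{s'-s})$. Choose $\Lambda$ polynomial in $n$ so that this is at most $n^{-2}$. Replace $p_1$ by the density with the truncated, renormalized log-ratio. This changes the law of the data by $O(1/n)$. Now (1) holds, and $w\equiv\rho$ has $\tau=O(n^{-2})$.

Fit the pilot on $N_0=\lfloor\sqrt n\rfloor$ samples over the $H^s$ ball of radius $A+1$ in the span of the features. Functions in this ball are uniformly bounded, so $\min(p_1,p_2)$ is bounded below. Put $u=\langle\hat\theta-\theta,T\rangle$. Lemma 9 with $L=\log n$ gives $\|u\|_{L^2}^2=O(n^{-1/5})$ with probability at least $1-1/n$. By interpolation,

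$$|\hat\theta-\theta|\le\|u\|_{L^2}^{1-s'/s}\|u\|_{H^s}^{s'/s}=O(n^{-a}),\qquad a=\frac{1-s'/s}{10}.$$

Take $\eta=n^{-a/2}$ and $\gamma=\eta^2/(16D\log n)$. Omit the burn-in and start selection from $\mathcal N(\hat\theta,\gamma I)$. Since $\mathrm{TV}(\pi_{\hat\theta},\pi_\theta)\le|\hat\theta-\theta|/(2\sqrt\gamma)$, Lemma 8 applies with $\kappa=O(n^{-a/2}\sqrt{\log n})$ and $\beta=n^{-2}$. This proves the upper bound.

For uniform $p_2$ and large $A$, the family contains all translates of a smooth density with minimum $\rho$. Hence $\omega_0=\rho$, and Proposition 1 gives the lower bound.

**Proof of Theorem 6, part 2.** Let $\psi$ be a smooth function on $\mathbb R^r$ that is supported in $[0,1]^r$, has integral zero, satisfies $|\psi|\le1$, and is nonzero almost everywhere on the cube. Divide the torus into $J=k^r$ equal cubes, and let $\psi_j$ be $\psi$ rescaled to cube $j$. Put $\epsilon=ck^{-s}$ for a small constant $c$. Since $2s<r$, we can choose $k$ so that $J/n\to\infty$ and $n\epsilon^2\to\infty$.

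For independent uniform signs $\sigma_j$, define

$$p_\sigma=1+\epsilon\sum_j\sigma_j\psi_j.$$

For each integer $\ell\ge0$, we have $\|\log p_\sigma\|_{H^\ell}\le C_\ell\,\epsilon k^\ell$. By interpolation, $p_\sigma\in\mathcal P_s(p_2)$ for small $c$ and large $n$. Writing $j(x)$ for the cube containing $x$, put

$$Z=\frac1{\epsilon n}\sum_{x\in\widetilde S}\sigma_{j(x)}\psi_{j(x)}(x).$$

Let $B$ be the number of pairs of original samples that share a cube. Every cube has mass $1/J$ in both experiments, so $\mathbb EB\le(m+n)^2/J=o(n)$.

Given the data and the rule's randomness, the signs are independent in both experiments. So $Z$ has conditional variance at most $(m+n+2B)/(\epsilon n)^2=o_P(1)$. In the clean experiment its conditional mean is zero.

In the real experiment, $\sigma_j$ has conditional mean

$$\tanh\Big(\sum_{x\in S_1}\operatorname{artanh}(\epsilon\psi_j(x))\Big).$$

This equals $\epsilon\psi_j(x)$ if $x$ is the only forget sample in cube $j$. In general, its absolute value is at most $2\epsilon$ times the number of forget samples there. Cubes with two or more samples therefore contribute $O(B/n)$ to the conditional mean of $Z$, and

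$$Z=\frac1n\sum_{x\in K}\psi_{j(x)}(x)^2+o_P(1).$$

By the observation in Section A.6, $\sum_{x\in K}\psi_{j(x)}(x)^2=o_P(n)$. So for each $t>0$, only $o_P(n)$ points of $K$ have $|\psi_{j(x)}(x)|\ge t$. The expected fraction of $S_1$ with $|\psi_{j(x)}(x)|<t$ is at most twice the volume of $\{|\psi|<t\}$ in the unit cube, which tends to zero with $t$. Hence $\mathbb E|K|=o(n)$, and the optimal cost tends to 1. ∎
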